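# A Two-Period Characterization of the Turnpike Property in Four Classes of Multisector Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For smooth concave models with one capital good and suitable end-point assumptions, Mitra showed that the turnpike property is equivalent to a uniqueness condition on a two-period problem. We extend this equivalence to four classes of concave models with several state variables: models with a single aggregate, reversible models, models with a supermodular lag, and models with two aggregates and a negative twist. We assume that optimal paths are unique, and we impose a boundary assumption which is automatic when all transitions are feasible. When all transitions are feasible and the matrix of cross-partials is constant, we find the exact scope of the equivalence. At any given discount factor, it holds for all models with a given matrix if and only if that matrix is symmetric, has rank at most one, or is congruent to the direct sum of a zero matrix and a $2\times2$ matrix with negative determinant. For every other matrix it fails robustly.

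*Journal of Economic Literature* Classification Numbers: C61, C62, O41.

Key Words: turnpike property, multisector growth, optimal cycles, orientation-reversing maps.

## 1 Introduction

This paper asks when a two-period problem can decide whether the optimal paths of a model with several capital goods converge to one stationary stock. Such convergence is what we mean by the turnpike property. The state space $X$ is a compact convex subset of $\mathbb R^n$. Given a convex set $\Omega$ of feasible transitions, a concave utility function $u$ and a discount factor $\delta$, the planner solves:

$$\text{Maximize }\sum_{t=0}^\infty\delta^t u(x(t),x(t+1))\quad\text{subject to }(x(t),x(t+1))\in\Omega,\quad x(0)=x.\tag{1.1}$$

For $n=1$, Mitra (2002) gave a complete answer under differentiability, monotonicity and end-point assumptions. Let $g(x)$ maximize $u(x,y)+\delta u(y,x)$ over $y$. His theorem says that the turnpike property holds if and only if

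$$f(x)=u_2(g(x),x)+\delta u_1(x,g(x))\tag{1.2}$$

has exactly one interior zero (Condition U). The proof rests on a theorem of Coppel (1955) about maps of an interval.

With several capital goods, the classical global results give only sufficient conditions. Examples are the curvature condition of Brock and Scheinkman (1978) and the acyclicity conditions of Boldrin and Montrucchio (1995). Dissipativity conditions, surveyed by Faulwasser and Grüne (2020), require one to find an auxiliary function on the state space. Mitra's theorem cannot extend without some restriction, since by Boldrin and Montrucchio (1986) every $C^2$ map is an optimal policy for a small enough discount factor. Our purpose is to identify restrictions under which it does extend, at every discount factor.

In Section 4 we give Condition U a form that needs no derivatives and makes sense in every dimension. In Sections 5 and 6 we show that, under the standing assumptions of Section 2, it is equivalent to the turnpike property in each of four cases (Theorem 1):

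- current stocks affect the planner's choice through a single aggregate;
- the interaction between current and future stocks is symmetric;
- there is one capital good, and utility depends on three consecutive stocks and is supermodular in the first and third;
- stocks interact through two linear aggregates, and the cross-partials satisfy a twist condition with negative determinant (with an Inada condition if the transitions are constrained).

The first case includes Mitra's theorem. The last two rest on a planar version of Coppel's theorem for maps that need not be one-to-one. We derive it from a linking theorem of Bonino (2006).

Sections 7 and 8 concern the models with $\Omega=X\times X$ and $u(x,y)=A(x)+B(y)+x^TCy$. Section 7 gives an explicit sufficient condition for the turnpike property. Section 8 shows that for these models Theorem 1 is best possible (Theorem 2). If $C$ is not covered by it, then at every discount factor there are $A$ and $B$ for which Condition U holds and the turnpike property fails, and both facts survive small perturbations. Unless $C$ is skew-symmetric, the example can be chosen to have no optimal cycle of any period greater than one.

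Several of our tools are borrowed. The two-period problem combines that of Mitra and Nishimura (2001) with the discounted golden rule (see Khan and Mitra (1986)). The Lyapunov function in the symmetric case is the one used for symmetric networks by Goles and Olivos (1980) and Poljak and Turzík (1986). The examples are built by the method of Boldrin and Montrucchio (1986). The local link between asymmetric interaction and cyclical motion was studied, in continuous time, by Magill (1979).

## 2 Preliminaries

### 2.1 Dynamical Systems

Let $T$ be a continuous map of a compact set into itself. We write $\omega(s)$ for the set of limit points of the trajectory $(T^t(s))_0^\infty$. A *cycle* is a periodic orbit, and its *period* is its least period. We use two known results.

**Proposition 1** (Coppel (1955)) *If a continuous map of a compact interval into itself has no cycle of period two, then each of its trajectories converges.*

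Two cycles $O$ and $O'$ of a homeomorphism $F$ of the sphere $S^2$ are *linked* if no Jordan curve $J$ separating $O$ from $O'$ is freely isotopic to $F(J)$ in $S^2\setminus(O\cup O')$. Here curves are unoriented.

**Proposition 2** (Bonino (2006)) *Let $F$ be an orientation-reversing homeomorphism of $S^2$. Then every cycle of $F$ of period at least three is linked with a cycle of period two.*

### 2.2 The Model

Let $X\subset\mathbb R^n$ be compact and convex, with non-empty interior. Write $\Omega(x)=\{y:(x,y)\in\Omega\}$. A *path* from $x$ is a sequence satisfying the constraints of (1.1), and an *optimal path* is a solution of (1.1). We assume throughout:

(A.1) $\Omega\subset X\times X$ is compact and convex, and $\Omega(x)$ is non-empty and varies continuously with $x\in X$.

(A.2) $u:\Omega\to\mathbb R$ is continuous and concave, and $0<\delta<1$.

(A.3) The optimal path from each $x\in X$ is unique.

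Strict concavity of $u$ in its second argument suffices for (A.3). By standard dynamic programming, the value function $V$ of (1.1) is continuous and concave, and

$$V(x)=\max_{y\in\Omega(x)}\{u(x,y)+\delta V(y)\}.\tag{2.1}$$

The maximizer $h(x)$ is unique and continuous in $x$. Optimal paths are the trajectories of $h$, and the fixed points of $h$ are the *stationary optimal stocks*.

Growth models often have trivial stocks, such as zero, from which the economy cannot recover. The last assumption sets these aside.

(A.4) There is a closed set $Z\subsetneq X$, possibly empty, with the following properties, where $Y=X\setminus Z$:

(i) from each $x\in Y$, some path has $x(t)\in\operatorname{int}X$ for some $t\ge1$;

(ii) $h(Z)\subset Z$, and $Z$ contains no cycle of period two;

(iii) there is no $x\in Y$ with $\omega(x)\subset Z$.

Parts (ii) and (iii) imply $h(Y)\subset Y$. If $\Omega=X\times X$, or more generally if every $\Omega(x)$ meets $\operatorname{int}X$, then (A.4) holds with $Z=\emptyset$.

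Where they exist, $u_1$ and $u_2$ denote the gradients in $x$ and $y$. We write $u_{12}$ for the matrix $(\partial^2u/\partial x_i\partial y_j)$ and $u_{21}$ for its transpose.

### 2.3 Four Structural Conditions

None of the following conditions involves $\delta$.

**Condition SA** (single aggregate): There is a continuous $\sigma:X\to\mathbb R$ such that, whenever $\sigma(x)=\sigma(x')$, we have $\Omega(x)=\Omega(x')$ and $u(x,\cdot)-u(x',\cdot)$ is constant.

This always holds when $n=1$. It also holds when many capital goods matter only through the output $\sigma(x)$ that they produce together.

**Condition RV** (reversibility): If $(x,y)\in\Omega$ then $(y,x)\in\Omega$, and there is a continuous $\psi:X\to\mathbb R$ with $u(x,y)-u(y,x)=\psi(x)-\psi(y)$ on $\Omega$.

An example is $u=A(x)+B(y)-c(y-x)$ on $X\times X$, with an even adjustment cost $c$.

**Condition LG** (lag): We have $n=2$ and $\Omega(x)=\{x_2\}\times[a_0(x),a_1(x)]$, where $a_0$ and $a_1$ are non-decreasing in $x_1$. Further, writing $u(x,y)=w(x_1,x_2,y_2)$, the difference $w(x_1,x_2,z')-w(x_1,x_2,z)$ is non-decreasing in $x_1$, where defined, for all $z<z'$.

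Here the state is a pair of consecutive stocks of one good. An example is one-sector growth with felicity $v(c(t),c(t+1))$, when consumptions at successive dates are substitutes ($v_{12}\le0$).

**Condition NT** (negative twist): There are a linear map $\Pi$ of $\mathbb R^n$ onto $\mathbb R^2$ and a compact convex set $\Omega_0\subset K\times K$ with non-empty interior, where $K=\Pi X$, such that

$$\Omega=\{(x,y)\in X\times X:(\Pi x,\Pi y)\in\Omega_0\},\qquad u(x,y)=A(x)+B(y)+b(\Pi x,\Pi y).$$

The functions $A$, $B$ and $b$ are continuous, $B$ and each $b(s,\cdot)$ are concave, and $b$ is $C^2$ on $\operatorname{int}\Omega_0$. Moreover:

(i) $\det b_{12}<0$ on $\operatorname{int}\Omega_0$, and for each $z$ the map $s\mapsto b_2(s,z)$ is one-to-one on $\{s:(s,z)\in\operatorname{int}\Omega_0\}$;

(ii) if $s,z\in\operatorname{int}K$ and $(s,z)\in\partial\Omega_0$, then $b(s,\cdot)$ has no supergradient at $z$.

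Part (ii) is an Inada condition, and is vacuous when $\Omega=X\times X$. Part (i) holds if all values of $b_{12}$ lie in a convex set of matrices with negative determinant, as one sees by integrating along a segment. For instance, it holds if the first diagonal entry is always negative, the second is always positive, and the off-diagonal entries are non-negative.

## 3 Basic Properties of Optimal Paths

### 3.1 The Value Function on a Cycle

Optimal cycles may lie on the boundary of $X$, where a concave function can have infinite slope. This does not happen to $V$ on cycles in $Y$.

**Lemma 1** *If $x\in Y$ is a periodic point of $h$, then the directional derivative $V'(x;z-x)$ is finite for every $z\in X$.*

**Proof.** By (A.4)(i), some path $(z(t))$ from $x$ has $z(m)\in\operatorname{int}X$ with $m\ge1$. In particular, there is $(x^0,y^0)\in\Omega$ with $y^0$ interior. Every interior point of $X$ is a convex combination of points of $X$ that gives positive weight to $x^0$. By (A.1), it therefore has a feasible successor in $\operatorname{int}X$. So we may take $m$ to be a multiple of the period of $x$.

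Let $(x(t))$ be the optimal path from $x$. Consider following $(1-\varepsilon)x(t)+\varepsilon z(t)$ until date $m$ and continuing optimally. This yields at most $V(x)$. Since $u$ is concave and bounded, and $x(m)=x$, we obtain

$$\delta^m\,[V(x+\varepsilon(z(m)-x))-V(x)]\le 2\varepsilon\max|u|/(1-\delta).$$

A concave function with no supergradient at $x$ has infinite slope from $x$ toward every interior point of its domain (Rockafellar (1970, Theorem 23.3)). Hence $V$ has a supergradient at $x$, which bounds $V'(x;z-x)$ above. Concavity bounds it below by $V(z)-V(x)$. ■

### 3.2 The Aggregative Case

The assumptions of Mitra (2002) imply (A.1)–(A.4). In his model $X=[0,1]$, $\Omega(x)=[0,a(x)]$ with $a$ continuous and $a(x)\ge x$, and optimal paths are unique. Take $Z=\{0\}$ if $h(0)=0$, and $Z=\emptyset$ otherwise.

Only (A.4)(iii) needs comment, and only when $h(0)=0$. In that case his Lemma 1 gives $h>0$ on $(0,1]$. His assumption (A.6) excludes stationary optimal stocks from some interval $(0,\varepsilon)$, so $h(x)-x$ has constant sign there. An optimal path from $Y$ that tended to $0$ would thus eventually decrease to $0$, which his Proposition 2 excludes.

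## 4 A Two-Period Optimization Problem

Suppose that $(x,y)$ and $(y,x)$ belong to $\Omega$. Consider the following concave problem in $(\xi,\eta)\in\mathbb R^n\times\mathbb R^n$:

$$\left.\begin{array}{ll}\text{Maximize}&W(\xi,\eta)=u(x+\delta\xi,\,y+\eta)+u(y+\delta\eta,\,x+\xi)\\ \text{subject to}&(x+\delta\xi,\,y+\eta)\in\Omega,\quad(y+\delta\eta,\,x+\xi)\in\Omega\end{array}\right\}\tag{4.1}$$

We call $(x,y)$ a *balanced pair* if $(0,0)$ solves (4.1). If $(x,y)$ and $(y,x)$ are interior to $\Omega$ and $u$ is differentiable there, this means that

$$u_2(y,x)+\delta u_1(x,y)=0,\qquad u_2(x,y)+\delta u_1(y,x)=0.\tag{4.2}$$

In the notation of (1.2), these equations say that $y=g(x)$ and $f(x)=0$.

**Proposition 3** *If $(x,y)$ is a balanced pair, then $h(x)=y$ and $h(y)=x$. The converse holds when $x\in Y$.*

**Proof.** Let $(x,y)$ be balanced, and let $(x(t))$ and $(y(t))$ be the optimal paths from $x$ and $y$. Put $(p(t),q(t))=(x(t),y(t))$ for even $t$, and $(p(t),q(t))=(y(t),x(t))$ for odd $t$. The combined utility of the two paths at date $t$ is $u(p(t),q(t+1))+u(q(t),p(t+1))$. Define $\xi$ and $\eta$ by

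$$x+\xi=(1-\delta)\sum_{t\ge0}\delta^tp(t+1),\qquad y+\eta=(1-\delta)\sum_{t\ge0}\delta^tq(t+1).$$

The corresponding averages of $p(t)$ and $q(t)$ are $x+\delta\xi$ and $y+\delta\eta$. So $(\xi,\eta)$ is feasible in (4.1), and Jensen's inequality gives

$$(1-\delta)[V(x)+V(y)]\le W(\xi,\eta)\le W(0,0).$$

But $W(0,0)/(1-\delta)$ is the sum of the discounted utilities of $(x,y,x,\dots)$ and $(y,x,y,\dots)$. Both paths are therefore optimal.

Conversely, let $x\in Y$, $h(x)=y$ and $h(y)=x$. Then $y\in Y$. For feasible $(\xi,\eta)$ and $0\le\varepsilon\le1$, (2.1) gives

$$W(\varepsilon\xi,\varepsilon\eta)\le[V(x+\varepsilon\delta\xi)-\delta V(x+\varepsilon\xi)]+[V(y+\varepsilon\delta\eta)-\delta V(y+\varepsilon\eta)],$$

with equality at $\varepsilon=0$. By Lemma 1, each bracket has right derivative zero at $\varepsilon=0$. The left side is concave in $\varepsilon$, so $W(\xi,\eta)\le W(0,0)$. ■

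We keep Mitra's names for the following conditions.

**Condition U:** There is exactly one balanced pair in $Y\times Y$.

**Condition USS:** The map $h$ has exactly one fixed point in $Y$.

**Condition NPT:** The map $h$ has no cycle of period two in $X$.

**Proposition 4** *Condition U holds if and only if Conditions USS and NPT both hold.*

**Proof.** By Proposition 3, the balanced pairs in $Y\times Y$ are the pairs $(x,h(x))$ with $x\in Y$ and $h^2(x)=x$. Each fixed point in $Y$ contributes one pair. Each cycle of period two lies in $Y$, by (A.4)(ii), and contributes two. ■

Under Mitra's assumptions we have $h(1)<1$. His Propositions 3 and 4 then show that our Condition U is equivalent to his.

## 5 Long-Run Behavior in the Absence of Period-Two Cycles

We now show that, under any of the four structural conditions, Condition NPT forces every limit point of an optimal path to be stationary.

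### 5.1 A Planar Version of Coppel's Theorem

Let $K\subset\mathbb R^2$ be compact and convex, with non-empty interior. Call $T:K\to K$ *weakly reversing* if it is a uniform limit of continuous, one-to-one, orientation-reversing maps $T_j:K\to\operatorname{int}K$.

Bonino (2004) described the orientation-reversing homeomorphisms of the sphere that have no cycle of period two. A policy function, however, need not be one-to-one when there are kinks or corner solutions. Nor can one simply apply his result to the maps $T_j$, because they may have cycles of period two that shrink to a point as $j\to\infty$. We use linking to deal with this possibility.

**Proposition 5** *Let $T:K\to K$ be weakly reversing, with no cycle of period two. Then every limit point of every trajectory of $T$ is a fixed point.*

**Proof.** Suppose that a trajectory $(s(t))$ has a limit point $w$ with $T(w)\ne w$. Then also $T^2(w)\ne w$. Choose a closed ball $D_1$ centered at $w$ so that $N=D_1\cap K$ is disjoint from $T(N)\cup T^2(N)$, and so that no $s(t)$ lies on $\partial D_1$.

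Let $i\ge1$ and $i+p$ be successive dates at which the trajectory is in $N$. Then $p\ge3$. The set $O=\{s(i),\dots,s(i+p-1)\}$ contains no fixed point of $T$, since otherwise the trajectory would be eventually constant and $w$ would be fixed.

*Step 1: closing the trajectory.* Put $z_j(m)=T_j^{m+1}(s(i-1))$, so that $z_j(m)\to s(i+m)$ as $j\to\infty$. For large $j$, the points $z_j(0)$ and $z_j(p)$ are interior to the convex set $N$, and $z_j(m)\notin N$ for $0<m<p$. Take a homeomorphism $\gamma_j$ of $K$ which is the identity outside $\operatorname{int}N$ and sends $z_j(p)$ to $z_j(0)$. Then $F_j=\gamma_j\circ T_j$ is an orientation-reversing embedding of $K$ in $\operatorname{int}K$. It has the cycle $O_j=\{z_j(0),\dots,z_j(p-1)\}$, of period $p$.

*Step 2: extending to the sphere.* For this step only, identify $K$ with the unit disc by a homeomorphism of the plane. By the Schoenflies theorem, the region between $\partial K$ and $F_j(\partial K)$ is an annulus. So $F_j$ extends to a homeomorphism of the disc of radius $2$ onto $K$. For $|z|\ge2$ put $F_j(z)=\frac{|z|}{2}F_j(2z/|z|)$, and put $F_j(\infty)=\infty$.

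This defines an orientation-reversing homeomorphism of $S^2$. Every trajectory other than that of $\infty$ enters $\operatorname{int}K$ and stays there. By Proposition 2, $F_j$ has a cycle $\{a_j,b_j\}\subset\operatorname{int}K$ of period two that is linked with $O_j$.

*Step 3: the period-two cycles shrink.* For large $j$, the sets $T_j(N)$ and $T_j^2(N)$ are disjoint from $N$. Hence $F_j^2=T_j^2$ on $N$, and $a_j,b_j\notin N$. It follows that $T_j(a_j)=b_j$ and $T_j(b_j)=a_j$. Pass to a subsequence along which $a_j$ and $b_j$ converge. Since $T$ has no cycle of period two, both converge to the same fixed point $a$ of $T$. Note that $a\notin N\cup O$.

*Step 4: they are not linked.* Choose a closed ball $D$ centered at $a$ and disjoint from $N\cup O$. Let $\Delta$ be the intersection of $K$ with a smaller concentric closed ball, chosen so that $\Delta\cup T(\Delta)\subset\operatorname{int}D$. For large $j$,

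$$O_j\cap D=\emptyset,\qquad a_j,b_j\in\operatorname{int}\Delta,\qquad F_j(\Delta)=T_j(\Delta)\subset\operatorname{int}D.$$

Thus $\Delta$ and $F_j(\Delta)$ are closed topological discs in $\operatorname{int}D$, and each contains $a_j$ and $b_j$ in its interior. The region between $\partial D$ and the boundary of either disc is an annulus that meets neither cycle. So $\partial\Delta$ and $F_j(\partial\Delta)$ are both freely isotopic to $\partial D$ in the complement of the two cycles. Since $\partial\Delta$ separates the cycles, they are not linked. This contradicts Step 2. ■

### 5.2 Passing to Aggregates

Let $\sigma$ be a continuous map of $X$ onto a subset $K$ of a Euclidean space, and suppose that $h$ is constant on each level set of $\sigma$. Since $X$ is compact, $h=k\circ\sigma$ for a continuous $k:K\to X$. We call $T=\sigma\circ k$ the *aggregate policy*.

**Lemma 2** *If $h$ has no cycle of period two, neither has $T$. If all limit points of trajectories of $T$ are fixed points, the same is true of $h$.*

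**Proof.** We have $h\circ k=k\circ T$. If $T^2(s)=s$, then $k(s)$ is fixed by $h^2$, and hence by $h$. So $k(T(s))=k(s)$, and applying $\sigma$ gives $s=T(s)$.

For the second claim, note that $h^{t+1}(x)=k(T^t(\sigma(x)))$. Every point of $\omega(x)$ therefore has the form $k(s)$ with $T(s)=s$, and then $h(k(s))=k(s)$. ■

### 5.3 Weakly Reversing Policies

**Lemma 3** *Under Condition LG, $h$ is weakly reversing.*

**Proof.** Write $h(x)=(x_2,\phi(x))$. The usual argument of Topkis (1978) shows that $\phi$ is non-decreasing in $x_1$. Indeed, suppose that $x_1<x_1'$ and $z'=\phi(x_1,x_2)>\phi(x_1',x_2)=z$. Both $z$ and $z'$ are feasible at both states. In (2.1), $z'$ is strictly better than $z$ at the first state. By Condition LG it is then strictly better at the second, a contradiction.

Fix $c\in\operatorname{int}X$ and put

$$T_\varepsilon(x)=(1-\varepsilon)h(x)+\varepsilon c+\varepsilon^2(0,x_1).$$

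For small $\varepsilon>0$ this maps $X$ into $\operatorname{int}X$. Its first coordinate is a strictly increasing function of $x_2$ alone, and its second is strictly increasing in $x_1$. Hence it is one-to-one. The same holds for every convex combination of $T_\varepsilon$ with the reflection $(x_1,x_2)\mapsto(x_2,x_1)$, so $T_\varepsilon$ reverses orientation. Finally, $T_\varepsilon\to h$ uniformly. ■

Under Condition NT, $h$ is constant on the level sets of $\Pi$, so there is an aggregate policy $T$ on $K=\Pi X$.

**Lemma 4** *Under Condition NT, the aggregate policy $T$ is weakly reversing.*

**Proof.** For $z\in K$ let

$$\Phi(z)=\max\{B(y)+\delta V(y):y\in X,\ \Pi y=z\}.$$

By (2.1), $T(s)$ is the unique maximizer of $b(s,z)+\Phi(z)$ over $z\in\Omega_0(s)$. The function $\Phi$ is concave and upper semicontinuous, so it is the infimum of a sequence of affine functions $l_1,l_2,\dots$.

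Take a smooth function $\Theta\ge0$ on $\operatorname{int}K$ which has a positive definite Hessian and tends to $\infty$ at $\partial K$. One example is $\Theta(z)=\int_{|e|=1}(\max_{z'\in K}e\cdot z'-e\cdot z)^{-2}de$. Define

$$\Phi_j(z)=-\frac1j\log\sum_{i=1}^j e^{-jl_i(z)}-\frac{\Theta(z)}{j}.$$

This function is smooth on $\operatorname{int}K$, with a negative definite Hessian. Its first term lies between $\min_{i\le j}l_i-(\log j)/j$ and $\min_{i\le j}l_i$. Consequently,

$$\Phi_j(z)\to\Phi(z)\ \text{ for }z\in\operatorname{int}K,\qquad\limsup_j\Phi_j(z_j)\le\Phi(z)\ \text{ whenever }z_j\to z\in K.\tag{5.1}$$

Let $s\in\operatorname{int}K$. Since $\Omega_0$ is convex and projects onto $K$, there is $z^0$ with $(s,z^0)\in\operatorname{int}\Omega_0$. Thus $b(s,\cdot)+\Phi_j$ has a unique maximizer $z=T_j(s)$ on $\Omega_0(s)\cap\operatorname{int}K$. The vector $-\nabla\Phi_j(z)$ is a supergradient of $b(s,\cdot)$ at $z$. By NT(ii), $(s,z)\in\operatorname{int}\Omega_0$, and so

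$$b_2(s,z)+\nabla\Phi_j(z)=0.\tag{5.2}$$

By concavity, (5.2) characterizes the maximizer. By NT(i), $z$ determines $s$ in (5.2), so $T_j$ is one-to-one. By the implicit function theorem, $T_j$ is $C^1$, with

$$DT_j=[-b_{22}-D^2\Phi_j]^{-1}\,b_{21}.$$

The matrix in brackets is positive definite, so $\det DT_j<0$.

We next show that $T_j\to T$ uniformly on compact subsets of $\operatorname{int}K$. Suppose that, along a subsequence, $s_j\to s\in\operatorname{int}K$ and $T_j(s_j)\to z$. With $z^0$ as above and $0<\tau<1$, put $z^\tau=(1-\tau)T(s)+\tau z^0$. Then $(s,z^\tau)\in\operatorname{int}\Omega_0$, so $z^\tau$ is feasible at $s_j$ for large $j$. Comparing it with $T_j(s_j)$ and using (5.1), we get

$$b(s,z)+\Phi(z)\ge b(s,z^\tau)+\Phi(z^\tau).$$

Letting $\tau\to0$ and using concavity, we see that $z$ does at least as well as $T(s)$. Hence $z=T(s)$, which proves the asserted convergence.

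Finally, fix $c\in\operatorname{int}K$ and let $r_\lambda(s)=c+\lambda(s-c)$ for $0<\lambda<1$. The maps $T_j\circ r_\lambda$ are orientation-reversing embeddings of $K$ in $\operatorname{int}K$. They converge uniformly to $T\circ r_\lambda$, which converges uniformly to $T$ as $\lambda\to1$. ■

### 5.4 Limit Points are Stationary

**Proposition 6** *Suppose that Condition NPT holds, together with one of Conditions SA, RV, LG and NT. Then every limit point of every optimal path is a stationary optimal stock.*

**Proof.** Under Condition SA, $h$ is constant on the level sets of $\sigma$, and $\sigma(X)$ is a compact interval. So Proposition 1 and Lemma 2 apply. Under Condition LG, use Lemma 3 and Proposition 5. Under Condition NT, use Lemmas 2 and 4 and Proposition 5.

Under Condition RV, the function

$$\Lambda(x,y)=u(x,y)-\psi(x)+\delta V(x)+\delta V(y)$$

is symmetric on $\Omega$, and $h(x)$ is the unique maximizer of $\Lambda(x,\cdot)$. Put $L(x)=\Lambda(x,h(x))$. Then

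$$L(h(x))=\Lambda(h(x),h^2(x))\ge\Lambda(h(x),x)=L(x),$$

with equality only if $h^2(x)=x$. The continuous function $L$ is thus monotone along trajectories, and hence constant on $\omega(x)$. Since $h$ maps $\omega(x)$ into itself, every point of $\omega(x)$ is fixed by $h^2$. By Condition NPT, it is fixed by $h$. ■

## 6 A Characterization of the Turnpike Property

**Condition TP:** There is $\bar x\in Y$ to which the optimal path from every $x\in Y$ converges.

**Theorem 1** *Assume (A.1)–(A.4) and one of Conditions SA, RV, LG and NT. Then Conditions TP and U are equivalent.*

**Proof.** Suppose that Condition TP holds. By continuity $h(\bar x)=\bar x$, and $h$ has no other periodic point in $Y$. With (A.4)(ii), this gives Conditions USS and NPT. Condition U follows from Proposition 4.

Now suppose that Condition U holds. By Proposition 4, Condition NPT holds and $h$ has a unique fixed point $\bar x$ in $Y$. Let $(x(t))$ be optimal from $x\in Y$. By Proposition 6, $\omega(x)$ consists of fixed points, so $\omega(x)\subset Z\cup\{\bar x\}$. For the same reason $x(t+1)-x(t)\to0$, so $\omega(x)$ is connected. By (A.4)(iii) it contains $\bar x$, which is at a positive distance from $Z$. Hence $\omega(x)=\{\bar x\}$. ■

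**Remark 1** When $n=1$, Condition SA is automatic. By Section 3.2, Theorem 1 then contains Theorem 1 of Mitra (2002), and it needs neither differentiability nor monotonicity of $u$.

## 7 A Sufficient Condition for the Turnpike Property

Fix $X$, $\delta$ and a real $n\times n$ matrix $C$. Let $\mathcal M(C)$ be the family of models with $\Omega=X\times X$ and

$$u(x,y)=A(x)+B(y)+x^TCy,\tag{7.1}$$

where $u$ is continuous, concave, and strictly concave in $y$. These models satisfy (A.1)–(A.4), and we take $Z=\emptyset$.

We call $C$ *admissible* if at least one of the following holds:

(a) $C$ has rank at most one;

(b) $C$ is symmetric;

(c) $C=\Pi^TC_0\Pi$, where $\Pi$ is a $2\times n$ matrix of rank two and $\det C_0<0$.

These give Conditions SA, RV and NT respectively. In case (a), write $C=pq^T$ and take $\sigma(x)=p^Tx$. In case (b), take $\psi=A-B$. In case (c), take $b(s,z)=s^TC_0z$.

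Write $G=\delta A+B$, $E=C^T+\delta C$ and $S=(C+C^T)/2$.

**Corollary 1** *Let $C$ be admissible, and consider a model in $\mathcal M(C)$.*

*(i) Condition TP holds if there is a symmetric matrix $N$ such that $G(z)+\frac12z^TNz$ is concave and*

$$N+(1+\delta)S\ \text{ and }\ N-(1+\delta)S\ \text{ are positive definite.}\tag{7.2}$$

*(ii) Suppose that $C$ is symmetric, $G$ is quadratic with Hessian $-N$, and some stationary optimal stock is interior to $X$. Then (7.2) is also necessary for Condition TP.*

**Proof.** The derivative of $W$ at the origin in the direction $(\xi,\eta)$ is

$$G'(x;\xi)+\xi^TEy+G'(y;\eta)+\eta^TEx.$$

So $(x,y)$ is balanced if and only if $x$ maximizes $G(z)+z^TEy$ and $y$ maximizes $G(z)+z^TEx$ over $X$. Since $h$ has a fixed point by Brouwer's theorem, a balanced pair exists.

For (i), let $(\xi,\eta)$ be the difference of two balanced pairs. The two maximum properties and the concavity assumption give $\xi^TN\xi\le\xi^TE\eta$ and $\eta^TN\eta\le\eta^TE\xi$. Adding these and rearranging, we obtain

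$$(\xi+\eta)^T[N-(1+\delta)S](\xi+\eta)+(\xi-\eta)^T[N+(1+\delta)S](\xi-\eta)\le0.$$

Hence $\xi=\eta=0$, and Theorem 1 applies.

For (ii), note that every maximizer of $G(x)+G(y)+(1+\delta)x^TCy$ on $X\times X$ is a balanced pair. Under Condition TP, this quadratic function therefore has a unique maximizer, and that maximizer is interior. Its Hessian must be negative definite, which is (7.2). ■

**Remark 2** For quadratic $u$, the Q-condition of Brock and Scheinkman (1978) requires the quadratic form of $\begin{bmatrix}\delta u_{11}&\delta u_{12}\\u_{21}&u_{22}\end{bmatrix}$ to be negative at all non-zero vectors. Condition (7.2) requires this only at non-zero vectors of the form $(v,v)$ or $(v,-v)$.

## 8 The Scope of the Characterization with Constant Cross-Partials

We now show that the list of admissible matrices cannot be enlarged.

### 8.1 Matrices that are not Admissible

**Lemma 5** *Suppose that $C$ is not admissible. Then there is a symmetric positive definite $M$ such that $H=MC^T$ has simple eigenvalues $e^{\pm i\theta}$, with $0<\theta<\pi$, and all its other eigenvalues have modulus less than one. If $S\ne0$, then $\theta/\pi$ can be taken irrational.*

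**Proof.** Let $\Gamma=C-S$, which is skew-symmetric and non-zero. For an $n\times2$ matrix $\Xi$ with columns $v$ and $w$,

$$\det(\Xi^TC\Xi)=(v^TSv)(w^TSw)-(v^TSw)^2+(v^T\Gamma w)^2.\tag{8.1}$$

Suppose that (8.1) is never positive. Then $S$ is definite on no plane, so its rank is at most two. Taking $v\in\ker S$ shows that $\ker S\subset\ker\Gamma$. Since $\Gamma$ has rank at least two, $S$ has rank exactly two. Thus $C=\Pi^TC_0\Pi$, where $\Pi$ is a $2\times n$ matrix with kernel $\ker S$, and $\det C_0\le0$. Then (a) or (c) holds, a contradiction.

So (8.1) is positive on a non-empty open set. Choose $\Xi$ in this set with $v^T\Gamma w\ne0$, and with $v^TSv\ne0$ if $S\ne0$. Let $C_1=\Xi^TC\Xi$, and let $\mu_1,\mu_2$ be the eigenvalues of its symmetric part. Then

$$\det C_1>\max(0,\mu_1\mu_2).$$

In an orthonormal basis of corresponding eigenvectors, let $M_\tau=\operatorname{diag}(\tau,1/\tau)$, where $\tau>0$. The matrix $M_\tau C_1^T$ has determinant $\det C_1$ and trace $\tau\mu_1+\mu_2/\tau$. The infimum of the squared trace over $\tau$ is $4\max(0,\mu_1\mu_2)$. Hence the eigenvalues are non-real for all $\tau$ in some non-degenerate compact interval. If $S\ne0$, their argument is not constant on this interval.

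Put $M=\Xi M_\tau\Xi^T+\varepsilon I$. When $\varepsilon=0$, the eigenvalues of $MC^T$ are those of $M_\tau C_1^T$, together with $n-2$ zeros. For small $\varepsilon>0$, $M$ is positive definite, and the two eigenvalues of largest modulus remain simple and non-real. If $S\ne0$, their argument remains a non-constant continuous function of $\tau$, so it can be made an irrational multiple of $\pi$. Rescaling $M$ completes the proof. ■

### 8.2 Condition U without the Turnpike Property

**Proposition 7** *Let $X$ and $\delta\in(0,1)$ be given, and suppose that $C$ is not admissible. Then $\mathcal M(C)$ contains a model with the following properties.*

*(i) The function $u$ is $C^\infty$ and has a negative definite Hessian. It is strictly increasing in each $x_i$ and strictly decreasing in each $y_i$.*

*(ii) Condition U holds and Condition TP fails.*

*(iii) Property (ii) holds for every model $(X\times X,\tilde u,\tilde\delta)$ with $\tilde\delta$ close enough to $\delta$ and $\tilde u$ close enough to $u$ in the $C^2$ norm.*

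*(iv) If $C+C^T\ne0$, then the stationary optimal stock is the only periodic point of $h$.*

**Proof.** A translation changes $x^TCy$ only by separable terms, so we may suppose that $0\in\operatorname{int}X$. Take $M$, $H$ and $\theta$ from Lemma 5, with $\theta/\pi$ irrational if $S\ne0$.

Write $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ is in the invariant plane belonging to $e^{\pm i\theta}$ and $x^{(2)}$ is in the complementary invariant subspace. Choose a Euclidean norm $|\cdot|$ in which these subspaces are orthogonal, $H$ is a rotation on the first, and $H$ has norm $r<1$ on the second. Put $\|x\|=\max(|x^{(1)}|,|x^{(2)}|)$.

*Step 1: a quadratic model.* Let $v(x)=-\frac\varepsilon2|x|^2$ and

$$u^0(x,y)=v(x)-\delta v(y)-\tfrac12(y-Hx)^TM^{-1}(y-Hx).$$

Since $|Hx|\le|x|$, there is a constant $c$ with $\delta|y|^2\le\sqrt\delta\,|x|^2+c|y-Hx|^2$. So $u^0$ is negative definite for small $\varepsilon>0$. Fix such an $\varepsilon$.

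*Step 2: making the origin unstable.* Take a smooth non-increasing function $\zeta$, equal to $1$ on $(-\infty,0]$ and to $-1$ on $[3,\infty)$, with $|\zeta'|\le1$. For $0<\rho<1/4$ and $s_0>0$, define $\chi$ on $[0,\infty)$ by

$$\chi(0)=0,\qquad\chi'(s)=1+\rho\,\zeta(\log(s/s_0)).$$

Let $\Psi(p)=\chi(\frac12p^TMp)$. Since $|\chi'-1|\le\rho$ and $|s\chi''(s)|\le\rho$, the Hessian of $\Psi$ lies between $(1-3\rho)M$ and $(1+3\rho)M$. Its convex conjugate $\Psi^*$ is therefore smooth, with Hessian between $(1+3\rho)^{-1}M^{-1}$ and $(1-3\rho)^{-1}M^{-1}$. Put

$$u^1(x,y)=v(x)-\delta v(y)-[\Psi(C^Tx)+\Psi^*(y)-x^TCy].\tag{8.2}$$

As $\rho\to0$, the Hessian of $u^1$ tends to that of $u^0$, uniformly in $(x,y)$ and $s_0$. Fix $\rho$ so small that this Hessian is negative definite and $(1+\rho)r<1$.

By Fenchel's inequality, the bracket in (8.2) is non-negative. It vanishes exactly when $y=\hat h(x)$, where

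$$\hat h(x)=\nabla\Psi(C^Tx)=m(x)Hx,\qquad m(x)=\chi'\big(\tfrac12(Hx)^TM^{-1}Hx\big)\in[1-\rho,1+\rho].$$

Hence the discounted sum of $u^1$ along any bounded sequence starting at $x$ is at most $v(x)$, with equality exactly for the trajectory of $\hat h$.

Choose $\beta>0$ so that $Q=\{x:\|x\|\le2\beta\}$ lies in $\operatorname{int}X$. Since $|Hx|\ge|x^{(1)}|$, we can choose $s_0$ so small that $m(x)=1-\rho$ whenever $|x^{(1)}|\ge\beta$. Then choose $\alpha\in(0,\beta/2)$ so that $m(x)=1+\rho$ whenever $\|x\|\le2\alpha$. Define

$$R=\{x\in Q:|x^{(1)}|\ge\alpha,\ |x^{(2)}|\le\alpha\}.$$

We claim that

$$\hat h(Q)\subset\operatorname{int}Q,\qquad\hat h(R)\subset\operatorname{int}R.\tag{8.3}$$

The map $\hat h$ multiplies $|x^{(2)}|$ by at most $(1+\rho)r<1$, and it multiplies $|x^{(1)}|$ by $m(x)$. On $Q$,

$$m(x)|x^{(1)}|\le\max\{(1+\rho)\beta,\,2(1-\rho)\beta\}<2\beta.$$

On $R$,

$$m(x)|x^{(1)}|\ge\min\{(1+\rho)\alpha,\,2(1-\rho)\alpha\}>\alpha.$$

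This proves (8.3).

*Step 3: the model on $X$.* Choose $\lambda\in(0,1)$ with $\hat h(Q)\subset\lambda Q$. Let $P\ge0$ be a smooth convex function which vanishes on $\lambda Q$ and exceeds $2\max_{X\times X}|u^1|/(1-\delta)$ outside $Q$. A sum of suitable convex non-decreasing functions of $|y^{(1)}|^2$ and $|y^{(2)}|^2$ will do. Define

$$u(x,y)=u^1(x,y)-P(y)+l^Tx-\delta\,l^Ty.$$

This has the form (7.1), and (i) holds if all coordinates of $l$ are large. The linear terms add $l^Tx(0)$ to the value of every path, so we may ignore them.

Any path with $x(1)\notin Q$ is worse than $(x(0),0,0,\dots)$. Thus $h(X)\subset Q$. For $x\in Q$, the trajectory of $\hat h$ is a path that incurs no penalty. Thus $h=\hat h$ on $Q$.

It follows that every periodic point $x$ of $h$ lies in $Q$ and has $x^{(2)}=0$. Also, $h^p(x)$ is a positive multiple of $H^px$. So $h^p(x)=x\ne0$ requires $p\theta\in2\pi\mathbb Z$. This is impossible for $p=1,2$, and it is impossible for every $p$ if $\theta/\pi$ is irrational. This proves Condition U and (iv). By (8.3), optimal paths from $R$ stay in $R$, and so do not converge to the stationary optimal stock $0$. This proves (ii).

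*Step 4: robustness.* Put $\hat M=(1+\rho)M$ and $\hat H=(1+\rho)H$. Near $(0,0)$, $u^1$ is given by the formula for $u^0$, with $\hat M$ and $\hat H$ in place of $M$ and $H$. The Jacobian of the system (4.2) at $(0,0)$ is $\begin{bmatrix}D&E\\E&D\end{bmatrix}$, where $D=u_{22}+\delta u_{11}$. Multiplying out gives

$$D\pm E=-(I\mp\delta\hat H^T)\,\hat M^{-1}(I\mp\hat H).$$

The real eigenvalues of $\hat H$ have modulus less than one. So both matrices are non-singular, and hence so is the Jacobian. There is therefore a fixed neighborhood of $(0,0)$ in which the system (4.2) of every sufficiently close model has at most one solution.

As $(\tilde u,\tilde\delta)\to(u,\delta)$, the function $\tilde u$ is eventually strictly concave, and the value functions converge uniformly. By (2.1), the policy functions $\tilde h$ converge uniformly to $h$. Hence $\tilde h(R)\subset R$ eventually, and all fixed points of $\tilde h^2$ tend to $0$.

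The balanced pairs of a close model are thus interior solutions of (4.2) in the above neighborhood. So there is at most one, and Brouwer's theorem supplies one. Its stationary stock is near $0$ and outside the closed set $R$, so Condition TP fails. This proves (iii). ■

Combining Theorem 1, applied as in Section 7, with Proposition 7 gives our second main result.

**Theorem 2** *Fix a compact convex set $X\subset\mathbb R^n$ with non-empty interior, a discount factor $\delta\in(0,1)$ and a real $n\times n$ matrix $C$. Conditions TP and U are equivalent for every model in $\mathcal M(C)$ if and only if $C$ has rank at most one, or is symmetric, or equals $\Pi^TC_0\Pi$ for a $2\times n$ matrix $\Pi$ of rank two and a $2\times2$ matrix $C_0$ with negative determinant.*

**Remark 3** If $C$ is admissible, then $MC^T$ has only real eigenvalues for every symmetric positive definite $M$. This is clear in cases (a) and (b). In case (c), the non-zero eigenvalues are those of the $2\times2$ matrix $(\Pi M\Pi^T)C_0^T$, whose determinant is negative. By Lemma 5, this spectral property characterizes admissibility. So the two-period test is valid throughout $\mathcal M(C)$ exactly when none of the linear maps $MC^T$ has a non-real eigenvalue.

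**Remark 4** We do not have a complete classification when the cross-partials vary, but admissibility remains a local necessary condition. Let $0\in\operatorname{int}X$, let $b(x,y)$ be $C^2$ near $(0,0)$, and suppose that $C=b_{12}(0,0)$ is not admissible. As $\lambda\to0$,

$$\lambda^{-2}[b(\lambda x,\lambda y)-b(\lambda x,0)-b(0,\lambda y)+b(0,0)]\to x^TCy$$

in the $C^2$ norm on $X\times X$. Substitute the left side for $x^TCy$ in the model of Proposition 7, apply part (iii), and rescale. For small $\lambda$, this gives a strictly concave model on the state space $\lambda X$, with utility of the form $A(x)+B(y)+b(x,y)$, in which Condition U holds and Condition TP fails.
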